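# On Optimal Almost Sure Convergence Rates for Gradient-Dominated and Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An almost sure convergence rate describes one infinite run on one fixed function. Oracle lower bounds for non-convex stochastic optimization change the function with the target accuracy, so they do not limit such rates. We prove lower bounds that do, and we match them. The lower bounds hold for all randomized algorithms, in dimension 20, with additive Gaussian noise.

Under a Łojasiewicz inequality with exponent $\theta\in(\frac12,1]$, the optimal almost sure rate is exactly $t^{-1/(4\theta-1)}$. When the noise has more than two moments, the last iterates of stochastic gradient descent (SGD), stochastic heavy-ball (SHB) and stochastic Nesterov's accelerated gradient (SNAG) attain this rate with no logarithmic factor. Under the Polyak–Łojasiewicz inequality ($\theta=\frac12$), no algorithm can remove the condition number from the asymptotic error.

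For general smooth non-convex functions we obtain an integral test. The squared gradient norms of every algorithm can be kept eventually above a nonincreasing sequence $\rho_t$ if and only if $\sum_t\rho_t^2<\infty$. The optimal almost sure rate for the best iterate is exactly $t^{-1/2}$.

## 1 Introduction

Liu and Yuan (2022) gave a common almost sure analysis of SGD, SHB and SNAG. For strongly convex functions they obtained $f(x_t)-f^*=o(t^{-1+\varepsilon})$, by an argument that needs only the Polyak–Łojasiewicz (PL) inequality. For non-convex functions they obtained $\min_{i\le t}\|\nabla f(x_i)\|^2=o(t^{-1/2+\varepsilon})$.

Such rates are usually called nearly optimal by comparison with finite-horizon lower bounds. That comparison is not a proof. In an almost sure rate, the function and its dimension are fixed before $t\to\infty$, and any finite initial period is free. An algorithm could use that period to search a grid or to learn the shape of the function near a minimizer. In this paper we show that no such strategy improves on SGD, and we determine the exact rates.

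### 1.1 Related work

**Upper bounds.** Almost sure analysis of SGD goes back to Robbins and Siegmund (1971). Rates for non-convex functions were proved by Sebbouh et al. (2021) and Liu and Yuan (2022). Under gradient domination with exponent $\theta$, SGD has expected error $O(t^{-1/(4\theta-1)})$ (Fontaine et al., 2021; Fatkhullin et al., 2022). Weissmann et al. (2024) proved the almost sure rate $o(t^{-1/(4\theta-1)+\varepsilon})$.

For strongly convex functions, the time-uniform rate contains an unavoidable factor $\log\log t$ (Chen et al., 2025). The last iterate on general convex functions is studied by Ou et al. (2026) and Li et al. (2026).

**Finite-horizon lower bounds.** Arjevani et al. (2023), building on Carmon et al. (2020), showed that an $\varepsilon$-stationary point costs $\Omega(\varepsilon^{-4})$ stochastic gradients when the dimension grows with $1/\varepsilon$. Lower bounds under gradient domination include those of Yue et al. (2023) and Masiha et al. (2024).

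For exact oracles, fixed dimension was studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Two recent preprints show that gradient descent is optimal for finding stationary points from dimension seven on (arXiv:2612.39689), and from dimension six on up to logarithms (arXiv:2612.42959). In all of these results the hard function depends on the accuracy. We make no priority claim for finite-horizon statements.

**Asymptotic lower bounds.** The closest work is Hinder and Jiang (2026), who combine infinitely many hard instances into one. Their non-convex bounds concern exact oracles and place the instances in orthogonal subspaces of an infinite-dimensional Hilbert space. Their stochastic bound concerns convex functions. We know of no earlier matching asymptotic lower bound for the problems considered here.

We borrow the idea of combining scales from Hinder and Jiang. A hidden valley whose surroundings drain back to its entrance is a classical device (Aldous, 1983; Vavasis, 1993). The idea that noise multiplies the cost of every link in a chain is due to Arjevani et al.

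### 1.2 Contributions

Table 1 summarizes the results.

- For gradient-dominated functions with $\theta\in(\frac12,1]$, we determine the optimal almost sure rate over all algorithms. For $\theta<1$, the bounds also match in their dependence on smoothness, noise and the domination constant.
- For PL functions, we show that the expected error $L\sigma^2/(\mu^2t)$ of SGD cannot be improved asymptotically in fixed dimension. It exceeds the error attainable under strong convexity by the condition number $L/\mu$.
- For general non-convex functions, we show that square summability, familiar as the Robbins–Monro step size condition, is the exact barrier for every algorithm.

| Class and error measure | Earlier almost sure rate | Upper bound | Lower bound for all algorithms |
|---|---|---|---|
| $\frac12<\theta<1$, $f(x_t)-f^*$ | $o(t^{-1/(4\theta-1)+\varepsilon})$ | $O(t^{-1/(4\theta-1)})$, Theorem 6 | same order, Theorem 8 |
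| $\theta=1$, $f(x_t)-f^*$ | $o(t^{-1/3+\varepsilon})$ | $O(t^{-1/3})$, Theorem 6 | every prescribed faster rate fails, Theorem 8 |
| non-convex, best squared gradient norm | $o(t^{-1/2+\varepsilon})$ | $O(t^{-1/2})$, Theorem 7 | every prescribed faster rate fails, Theorem 9 and Corollary 10 |

*Table 1: Almost sure rates. The earlier rates assume two noise moments. The upper bounds listed here assume $p>2$ moments.*

### 1.3 Problem statement and assumptions

We minimize $f:\mathbb R^d\to\mathbb R$ and write $f^*=\inf f$ and $F=f-f^*$.

**Assumption 1 ($L$-smoothness).** The infimum $f^*$ is finite and $\nabla f$ is $L$-Lipschitz.

This implies $\|\nabla f\|^2\le2LF$.

**Assumption 2 (gradient domination).** For some $\mu>0$ and $\theta\in[\frac12,1]$,
$$\|\nabla f(x)\|^2\ge\mu\min\{F(x),F(x)^{2\theta}\}\qquad\text{for all }x.$$

For $\theta=\frac12$ this is the global PL inequality. For larger $\theta$, the minimum makes the inequality compatible with smoothness at large values of $F$.

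An *algorithm* chooses $x_t$ as a measurable function of a random seed and the earlier stochastic gradients $g_1,\dots,g_{t-1}$. Let $\mathcal F_t$ be the $\sigma$-field they generate, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 3 (ABC condition with $p$ moments).** We have $\mathbb E_tg_t=\nabla f(x_t)$ and, for some $p\ge2$, $A,B\ge0$ and $\sigma>0$,
$$(\mathbb E_t\|g_t\|^p)^{2/p}\le AF(x_t)+B\|\nabla f(x_t)\|^2+\sigma^2 .$$

The case $p=2$ is the condition of Khaled and Richtárik (2020). Our lower bounds use the *Gaussian oracle* on $\mathbb R^{20}$, which adds independent $N(0,\frac{\sigma^2}{60}I)$ noise to each gradient. It satisfies Assumption 3 with $p=4$, $A=0$ and $B=2$.

The three methods start from a fixed $x_1$ and use $\beta\in[0,1)$, $m_1=0$ and $m_{t+1}=\beta m_t+\alpha_tg_t$:
$$\text{SHB: } x_{t+1}=x_t-m_{t+1},\qquad\quad\text{SNAG: } x_{t+1}=x_t-\alpha_tg_t-\beta m_{t+1}.$$
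SGD is the case $\beta=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Lemmas on martingales and hidden valleys

### 2.1 Martingales

**Proposition 1 (Robbins and Siegmund, 1971).** Let $V_t,X_t\ge0$ be adapted, and let $a_t\ge0$ be summable constants. If $\mathbb E_tV_{t+1}\le(1+a_t)V_t-X_t+a_t$ for all large $t$, then almost surely $V_t$ converges and $\sum_tX_t<\infty$.

We also use the martingale strong law (Hall and Heyde, 1980, Theorem 2.18). If $X_t$ is $\mathcal F_{t+1}$-measurable and $\sup_t\mathbb E_t|X_t|^q<\infty$ almost surely for some $q>1$, then $\sum_{t<T}(X_t-\mathbb E_tX_t)=o(T)$ almost surely.

The next lemma, proved in Appendix A, is what removes the logarithms from our upper bounds.

**Lemma 2.** Let $p>2$, $\delta\in(0,1)$ and $K<\infty$. Let $h_t$ be $\mathcal F_t$-measurable with $\|h_t\|\le K$. Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^p\le K$. Then almost surely, as $T\to\infty$ through powers of two,
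$$\max_{T\le i\le j\le2T}\ \sum_{t=i}^{j-1}\Big(\langle h_t,\zeta_t\rangle-T^{\delta-1/2}\|h_t\|^2\Big)=o(\sqrt T).$$

### 2.2 Hidden valleys

Write $x=(s,y)\in\mathbb R\times\mathbb R^{19}$. Our hard functions have the form $f=b(s)+W(s,y)$ with $W\ge0$. The bottom $b$ of a narrow valley descends as $s$ increases, while the plateau around it rises.

We call $W$ *level* at a point if $|\partial_sW|\le C\|\nabla_yW\|$ there. We call it *$\epsilon$-rising* if $\partial_sW\ge\frac74\epsilon-C\|\nabla_yW\|$. Since $\nabla_yf=\nabla_yW$,
$$\|\nabla f\|\ge c|b'|\ \text{ if $W$ is level},\qquad\|\nabla f\|\ge c\epsilon\ \text{ if $W$ is $\epsilon$-rising and }b'\ge-\epsilon.\tag{1}$$

Functions $W_j$ are *aligned* at a point if their $y$-gradients are nonnegative multiples of one vector and each satisfies $\partial_sW_j\ge-C\|\nabla_yW_j\|$. An aligned sum is level if all its terms are level. It is $\epsilon$-rising if one term is.

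*Scaling by $\epsilon$* means replacing $W$ by $\epsilon^2W(\cdot/\epsilon)$. This preserves the smoothness constant and levelness, and it turns 1-rising into $\epsilon$-rising.

Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $u\ge0$,
$$0\le\psi'(u)\le\min\{\tfrac32,6u\},\qquad\psi(u)\le3u^2,\qquad\psi(u)\le\tfrac78\ \Rightarrow\ \psi'(u)\ge u.\tag{2}$$
A quantity *moves* from $q_0$ to $q_1$ on $[s_0,s_1]$ if it equals $q_0+(q_1-q_0)\psi(\frac{s-s_0}{s_1-s_0})$.

With $\nu=\|y-a\|$, we use two profiles of centre $a$ and width $r$:
$$\text{tube: }\chi=\psi(\nu/r),\qquad\quad\text{room: }\chi=\psi(\Theta/r),\quad\Theta=\nu-\tau(s)P\,\psi(2-\nu/P).$$

- For a tube, $a$ and $r$ may depend on $s$, with $\|a'\|+|r'|\le C$ and $\|a''\|+|r''|\le C/r$.
- For a room, $a$, $r$ and the radius $P$ are constant, and $\tau$ moves from 0 to 1 on an interval of length at least $P$. We say that the room *opens* on that interval.

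A room is a tube before it opens, and it vanishes on $\{\nu\le P\}$ afterwards. It always equals 1 on $\{\nu\ge P+r\}$. Throughout, functions of $s$ are $C^1$ with locally Lipschitz derivatives, and bounds on second derivatives hold almost everywhere.

**Lemma 3.** Let $\chi$ be a tube or a room. Let $E(s)$ satisfy $0\le E\le r^2$, $|E'|\le Cr$ and $|E''|\le C$. Then $E\chi$ is $C$-smooth, $\nabla_y\chi$ is a nonnegative multiple of $y-a$, and
$$|\partial_s\chi|\le C\|\nabla_y\chi\|\le C/r .$$
Where $\chi\le\frac78$, we have $\chi\le3r^2\|\nabla_y\chi\|^2$ and $\chi\le5r\|\nabla_y\chi\|$. If also $2\epsilon\le E'\le CE/r$, then $E\chi$ is level where $\chi\le\frac78$ and $\epsilon$-rising elsewhere.

Our building block replaces a piece of tube by a room that hides a chain of smaller blocks. For a size $R$, put
$$\ell=R^{23/20},\qquad w=R^{7/8}.$$
A *rim* is an affine function $D$ on $[0,\ell]$ such that
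$$3\ell\le D\le w^2,\qquad2\le D'\le D/w.\tag{3}$$

**Lemma 4.** There is an absolute constant $R_*$ with the following property. For every $R\ge R_*$ and every rim $D$, there are a random function $W$ on the slab $[0,\ell]\times\mathbb R^{19}$, called a *block*, and an *exit* $e$, uniform on the ball $\{\|y\|\le R/2\}$, such that:

1. $W$ is $C$-smooth, $0\le W\le D$, and $W=D$ for $\|y\|\ge2R$.
2. At every point, $W$ is level or 1-rising.
3. $W$ agrees to first order with $D(s)\psi(\|y\|/w)$ at $s=0$, and with $D(s)\psi(\|y-e\|/w)$ at $s=\ell$.

The next lemma says that, with noise variance $S$, passing a block takes order $\ell S$ queries.

**Lemma 5.** There is an absolute constant $c_*>0$ such that the blocks of Lemma 4 have the following property. Let $Z$ be a random set outside the slab, determined by $e$ and by variables independent of the block. Assume $\mathbb P(x\in Z)\le R^{-2.36}$ for every $x$.

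Let $\bar v$ be a deterministic vector field. Let $v$ be a random field equal to $\bar v+\nabla W$ on the slab, and to $\bar v$ outside the slab and $Z$. Suppose an algorithm observes $v(x_t)$ plus independent $N(0,SI)$ noise, where $S\ge1$, and let $N\le c_*\ell S$ be an integer.

1. If $S\le R^{6/5}$, then $\mathbb P(x_t\in Z\text{ for some }t\le N)\le CR^{-1/600}$.
2. If $D\le5\ell$ and $\|v-\bar v\|\le R^{2/5}$ on $Z$, then $\mathbb P(x_N\in Z)\le CR^{-1/600}$.

Part 2 places no upper bound on $S$. This matters near a minimizer, where an algorithm has enough queries to visit every part of a block many times. Lemmas 3 and 4 are proved in Appendix B, and Lemma 5 in Appendix C.

## 3 Almost sure convergence rates for stochastic gradient methods

We treat the three methods together, using the change of variables and Lyapunov function of Liu and Yuan (2022). Put $\gamma_t=\alpha_t/(1-\beta)$. Let $z_t=x_t-\frac{\beta}{1-\beta}m_t$ for SHB and $z_t=x_t-\frac{\beta^2}{1-\beta}m_t$ for SNAG. In both cases
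$$z_{t+1}=z_t-\gamma_tg_t,\qquad\|x_t-z_t\|\le\frac{\|m_t\|}{1-\beta},\qquad\|m_{t+1}\|^2\le\beta\|m_t\|^2+\gamma_t^2\|g_t\|^2 .$$

Set $V_t=F(z_t)+L\|m_t\|^2$ and $\xi_t=g_t-\nabla f(x_t)$. Smoothness gives $F(x_t)\le2(1-\beta)^{-2}V_t$ and
$$\langle\nabla f(z_t),\nabla f(x_t)\rangle\ge\tfrac34\|\nabla f(z_t)\|^2-L^2\|x_t-z_t\|^2 .$$
Hence, once $2L\gamma_t\le(1-\beta)^3$,
$$V_{t+1}\le V_t-\tfrac34\gamma_t\|\nabla f(z_t)\|^2-\tfrac{(1-\beta)L}2\|m_t\|^2-\gamma_t\langle\nabla f(z_t),\xi_t\rangle+2L\gamma_t^2\|g_t\|^2.\tag{4}$$

By Assumption 3, $\mathbb E_t\|g_t\|^2=O(1+V_t)$. If $\sum\alpha_t^2<\infty$, Proposition 1 therefore shows that almost surely
$$V_t\text{ converges},\qquad\sum_t\big(\gamma_t\|\nabla f(z_t)\|^2+\|m_t\|^2\big)<\infty,\qquad\sum_t\alpha_t\|\nabla f(x_t)\|^2<\infty.\tag{5}$$

### 3.1 Gradient-dominated functions

Define
$$\rho^*_t=\Big(\frac{L\sigma^2}{\mu^2t}\Big)^{1/(4\theta-1)}.$$

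**Theorem 6.** Let Assumptions 1–3 hold with $\theta\in(\frac12,1]$ and $p>2$. Run SGD, SHB or SNAG with $\gamma_t=(\rho_t^*)^{1-2\theta}/(\mu t)$. Then almost surely
$$\limsup_{t\to\infty}\frac{f(x_t)-f^*}{\rho^*_t}\le C_{\theta,\beta},$$
where the constant depends only on $\theta$ and $\beta$.

**Proof.** The step size is proportional to $t^{-2\theta/(4\theta-1)}$, and $\frac{2\theta}{4\theta-1}\in[\frac23,1)$. It satisfies $L\sigma^2t\gamma_t^2=\rho_t^*$. By (5) and Assumption 2, $V_t\to0$ almost surely.

Let $T$ be a power of two. On the window $T\le t\le2T$, put $U_t=V_t+\rho_T^*$ and $Y_t=\log(U_t/\rho_T^*)\ge0$. Then $Y_{t+1}-Y_t\le(V_{t+1}-V_t)/U_t$. We insert (4) and split the result into three parts. Each estimate below holds almost surely for all large $T$.

*The martingale part.* For $T\le t<2T$ let
$$h_t=\nabla f(z_t)/\sqrt{U_t},\qquad\zeta_t=-\gamma_t\sqrt{T/U_t}\;\xi_t\mathbf 1\{V_t\le1\}.$$
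We have $\|h_t\|^2\le2L$ and $\gamma_t^2T/U_t\le1/(L\sigma^2)$, so Lemma 2 applies. For small $\delta>0$ we also have $\gamma_t/4\ge T^{\delta-1}$. Hence the sum of
$$T^{-1/2}\langle h_t,\zeta_t\rangle-\tfrac14\gamma_t\|h_t\|^2$$
over any subinterval of the window is at most $o(1)$.

*The quadratic part.* Since $\limsup\mathbb E_t\|g_t\|^2\le\sigma^2$, the strong law gives
$$\sum_{t=T}^{2T-1}\frac{2L\gamma_t^2\|g_t\|^2}{U_t}\le\frac2{\sigma^2T}\sum_{t=T}^{2T-1}\|g_t\|^2\le2+o(1).$$

*The remaining drift.* Once $V_t\le1$ and $\mu\gamma_t\le1-\beta$, Assumption 2 gives
$$\tfrac12\gamma_t\|\nabla f(z_t)\|^2+\tfrac{(1-\beta)L}2\|m_t\|^2\ge\tfrac14\mu\gamma_tV_t^{2\theta}.$$
If $Y_t\ge1$, then $V_t\ge U_t/2$. Also $\gamma_t\ge\gamma_T/2$.

Adding the three parts, we obtain for $T\le i\le j\le2T$
$$Y_j\le Y_i+3-\frac1{32T}\sum_{t=i}^{j-1}e^{(2\theta-1)Y_t}\mathbf 1\{Y_t\ge1\}.\tag{6}$$

Let $\underline Y$ be the minimum of $Y_t$ over the window. Taking $i=T$ and $j=2T$ shows that either $\underline Y<1$ or $e^{(2\theta-1)\underline Y}\le32(Y_T+3)$. Also $Y_{2T}\le\underline Y+3$. Replacing $\rho_T^*$ by $\rho_{2T}^*$ raises $Y_{2T}$ by at most $\log2$. The initial values $\eta_k$ of successive windows thus satisfy
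$$\eta_{k+1}\le5+\frac{\log(32(\eta_k+3))}{2\theta-1}.$$
So $\limsup\eta_k$ is bounded in terms of $\theta$. By (6), the same is true of $\limsup V_t/\rho_t^*$, and the claim follows from $F(x_t)\le2(1-\beta)^{-2}V_t$. ∎

### 3.2 Non-convex functions

*Restarted SGD* returns to $x_1$ at each time $T=2^k$ and uses the step size $T^{-1/2}$ for $T\le t<2T$.

**Theorem 7.** Let Assumptions 1 and 3 hold.

1. Let $\rho_t>0$ and $\sum\rho_t^2=\infty$. With $\alpha_t=\rho_t/\sum_{i\le t}\rho_i^2$, each of SGD, SHB and SNAG satisfies $\liminf\|\nabla f(x_t)\|^2/\rho_t=0$ almost surely.
2. If $p>2$, restarted SGD satisfies $\min_{i\le t}\|\nabla f(x_i)\|^2=O(t^{-1/2})$ almost surely.

**Proof.** 1. The Abel–Dini theorem gives $\sum\alpha_t^2<\infty$ and $\sum\alpha_t\rho_t=\infty$. The claim follows from the known estimate (5).

2. Let $U_t=1+F(x_t)$, $h_t=\nabla f(x_t)/\sqrt{U_t}$ and $\zeta_t=-\xi_t/\sqrt{U_t}$. Within an epoch, with $U_{2T}$ evaluated before the restart,
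$$\log U_{t+1}\le\log U_t+\frac{\langle h_t,\zeta_t\rangle-\|h_t\|^2}{\sqrt T}+\frac{L\|g_t\|^2}{2TU_t}.$$
The conditional $p$-th moments of $g_t/\sqrt{U_t}$ are bounded. Lemma 2 with $\delta=\frac14$ and the strong law give a constant $K$ such that, in all late epochs,
$$\log U_j+\frac1{2\sqrt T}\sum_{t=T}^{j-1}\|h_t\|^2\le K\qquad(T\le j\le2T).$$
Thus $\sum_{t=T}^{2T-1}\|\nabla f(x_t)\|^2\le2Ke^K\sqrt T$, which proves the claim. ∎

## 4 Almost sure lower bounds for all algorithms

In both theorems of this section, $f$ is drawn once from a distribution that does not depend on the algorithm. Probabilities refer to $f$, the seed and the noise. By Fubini's theorem, an almost sure conclusion holds, for each algorithm, on almost every fixed $f$.

We construct $L_0$-smooth functions, with $L_0$ an absolute constant, for an arbitrary noise law $N(0,\sigma_0^2I)$. Passing to $f(\sqrt{L/L_0}\,x)$ with $\sigma_0^2=L_0\sigma^2/(60L)$ gives the stated normalization. For a block scaled by $\epsilon$, Lemma 5 applies with $S=\sigma_0^2/\epsilon^2$.

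### 4.1 Gradient-dominated functions

Let $\hat x_t$ be any point computed from the seed and $g_1,\dots,g_{t-1}$, such as the last iterate or an average.

**Theorem 8.** There are absolute constants $c,C_0>0$ such that the following holds for $\theta\in[\frac12,1]$, $\sigma>0$ and $L\ge C_0\mu$. There is a random function $f$ on $\mathbb R^{20}$ that satisfies Assumptions 1 and 2, has a unique minimizer, and has the following property for every algorithm using the Gaussian oracle.

1. If $\frac12<\theta<1$, then $\limsup F(\hat x_t)/\rho_t^*\ge c$ almost surely.
2. If $\theta=1$, and a positive sequence $\rho_t=o(t^{-1/3})$ is given before $f$ is constructed, then $\limsup F(\hat x_t)/\rho_t=\infty$ almost surely.
3. If $\theta=\frac12$, then along a fixed sequence $t_j\to\infty$,
$$\mathbb P\Big(F(\hat x_{t_j})\ge\frac{cL\sigma^2}{\mu^2t_j}\Big)\ge\frac9{10}.$$

**Proof.** We nest infinitely many blocks, each inside the exit tube of the previous one.

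**Step 1: scales.** Let $\mu_0\in(0,1]$ be chosen in Step 3. Put $k_j=1$ if $\theta<1$, and $k_j=2^j$ if $\theta=1$. Given heights $\Delta_j$ for $j\ge1$, define
$$\epsilon_j=k_j\sqrt{\mu_0}\,\Delta_j^\theta,\qquad\ell_j=\Delta_j/\epsilon_j^2=R_j^{23/20},\qquad w_j=R_j^{7/8},$$
$$\lambda_j=\epsilon_j\ell_j,\qquad r_j=\epsilon_jw_j,\qquad P_j=2\epsilon_jR_j.$$
Let $S_j=\sigma_0^2/\epsilon_j^2$ and $t_j=\lfloor c_*\ell_jS_j\rfloor$. Choose the $\Delta_j$ successively so small that $S_j\ge1$, $t_j\ge j$, and
$$R_{j+1}\ge R_j,\qquad\lambda_{j+1}\le\lambda_j/2,\qquad P_{j+1}\le\epsilon_j.\tag{7}$$
This is possible because $\lambda_j=\Delta_j^{1-\theta}/(k_j\sqrt{\mu_0})$ and $P_j=2\lambda_j\ell_j^{-3/23}$.

We also require every $R_j$ to exceed a large absolute constant. If $\theta>\frac12$, then $\ell_j\to\infty$ as $\Delta_j\to0$, and we further require $R_j\ge2^j$. If $\theta=\frac12$, then $\ell_j=1/\mu_0$, which will be large because $C_0$ is large. By (7), both $\epsilon_{j+1}$ and $\sqrt{\Delta_{j+1}}$ are at most $\epsilon_j/2$. In particular $\Delta_{j+1}\le\Delta_j/4$.

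**Step 2: the function.** Let $s_1=0$, $s_{j+1}=s_j+4\lambda_j$ and $s_\infty=\lim s_j$. Define $b$ by $b(s_\infty)=0$ and the following rules.

- $b'=-\epsilon_j$ on $[s_j,s_j+3\lambda_j]$.
- $b'$ is affine from $-\epsilon_j$ to $-\epsilon_{j+1}$ on $[s_j+3\lambda_j,s_{j+1}]$.
- $b'=s-\epsilon_1$ for $s\le0$, and $b'=s-s_\infty$ for $s\ge s_\infty$.

Then $b$ is 1-smooth and $b(s_j)\le C\Delta_j$. Define $E_j$ by $E_j(s_j)=0$ and
$$E_j'(s)=2\epsilon_j\,\psi\Big(\frac{s-s_j}{\lambda_j}\Big)\psi\Big(\frac{s_\infty+2\lambda_j-s}{\lambda_j}\Big).$$
Then $E_j\le20\Delta_j\le r_j^2$. On $[s_j+\lambda_j,s_\infty+\lambda_j]$ we have $E_j\ge\Delta_j$ and $E_j'=2\epsilon_j$.

Starting from $y_0=0$, define $W_j$ for $j\ge1$ in three pieces.

- For $s\le s_j+2\lambda_j$, let $W_j=E_j\,\psi(\|y-y_{j-1}\|/r_j)$.
- On $[s_j+2\lambda_j,s_j+3\lambda_j]$, let $W_j$ be an independent block of size $R_j$ with rim $3\ell_j+2s$, scaled by $\epsilon_j$ and centred at $y_{j-1}$. Its scaled rim is $E_j$. Let $y_j=y_{j-1}+\epsilon_je_j$ be its exit.
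- For $s\ge s_j+3\lambda_j$, let $W_j=E_j\chi_j$. Here $\chi_j$ is the room of centre $y_j$, width $r_j$ and radius $P_{j+1}$ that opens on $[s_{j+1}+\lambda_{j+1},s_{j+1}+2\lambda_{j+1}]$.

Finally let $W_0=\frac12\Theta_+^2$, where $\Theta$ belongs to the room of centre $0$ and radius $P_1$ that opens on $[\lambda_1,2\lambda_1]$. By (10) in Appendix B, $W_0$ is $C$-smooth and everywhere level, and $W_0\le\|\nabla_yW_0\|^2$. Set
$$f=b+\sum_{j\ge0}W_j .$$

By Lemmas 3 and 4, each $W_j$ is nonnegative and $C$-smooth. Hence $\|\nabla W_j\|\le C\sqrt{\Delta_j}$ for $j\ge1$, and the series converges in $C^1$.

Let $B_j$ be the closed ball of centre $y_{j-1}$ and radius $P_j$. These balls are nested and shrink to a point $y_\infty$. We have $W_j=E_j$ for $y\notin B_j$. We also have $W_{j-1}=0$ on $B_j$ once $s\ge s_j+2\lambda_j$.

Given $(s,y)$, let $k$ be the largest index with $s>s_k$ and $y\in B_k$, or $0$ if there is none. Then $W_j=E_j(s)$ for $j>k$, and $W_j=0$ for $j\le k-2$. Of the two remaining terms, either both are radial about $y_{k-1}$ or $W_{k-1}=0$. If there is no largest index, every $W_j$ vanishes at the point.

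Consequently the $W_j$ are aligned, and at most two have a nonzero $y$-gradient. The supports of the $E_j''$ have disjoint interiors. So the partial sums have uniformly bounded Hessians almost everywhere, and $f$ is $L_0$-smooth. Its minimum is $0$, attained only at $(s_\infty,y_\infty)$.

**Step 3: gradient domination.** Fix a point and write $g=\|\nabla f(s,y)\|$.

*Claim 1: $g\ge c|b'(s)|$.*

For $s\le0$, only $W_0$ is present and (1) applies. For $s\ge s_\infty$, alignment gives $\partial_sf\ge b'-C\|\nabla_yf\|$, with $b'\ge0$.

Now let $s_k\le s<s_{k+1}$, so that $|b'|\le\epsilon_k$. Each $W_j$ with $j\ge1$ and $s\ge s_j+\lambda_j$ is level or $\epsilon_j$-rising. If one of them is rising, (1) proves the claim. Otherwise all of them are level, and it only remains to control $W_k$ when $s<s_k+\lambda_k$.

In that case put $\nu=\|y-y_{k-1}\|$. Then $0\le\partial_sW_k\le3\nu/w_k$. If $k\ge2$, then $W_{k-1}$ is still a tube, and $\chi_{k-1}\le\frac78$ because it is not rising. By (2) and (7),
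$$\|\nabla_yW_{k-1}\|\ge\Delta_{k-1}\nu/r_{k-1}^2\ge\nu/w_k .$$
If $k=1$, then $\|\nabla_yW_0\|=\nu$. In both cases the whole sum is level, and (1) applies.

*Claim 2: for a small absolute constant $c_0\le1$ and every $j\ge1$, if $g<c_0\epsilon_j$, then $s>s_j+3\lambda_j$ and $W_j\le3\ell_j\|\nabla_yW_j\|^2$.*

Outside the interval $(s_j+3\lambda_j,s_\infty+\lambda_j)$ we have $|b'|\ge\epsilon_j$, which Claim 1 excludes. Inside it we have $b'\ge-\epsilon_j$, so by (1) the term $W_j$ cannot be $\epsilon_j$-rising. Thus $\chi_j\le\frac78$, and Lemma 3 gives $W_j\le3(r_j^2/E_j)\|\nabla_yW_j\|^2$. Finally, $r_j^2/E_j\le w_j^2/\ell_j\le\ell_j$.

If $g=0$, the two claims give $f=0$. Otherwise let $k\ge1$ be the first index with $g\ge c_0\epsilon_k$, and put $\Gamma=(g^2/\mu_0)^{1/(2\theta)}$. For every $j$ we have $\Delta_j(g/\epsilon_j)^{1/\theta}\le\Gamma$. Since $1/\theta\le2$,
$$\Delta_k\le C\Gamma,\qquad\ell_jg^2=\Delta_j(g/\epsilon_j)^2\le\Gamma\quad(j<k).$$
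Therefore $\sum_{j\ge k}W_j\le C\Gamma$. Claim 2 gives $\sum_{1\le j<k}W_j\le6\Gamma$, because at most two terms are nonzero. Also $W_0\le g^2$.

It remains to bound $b$.

- On $[s_k,s_\infty]$, we have $b\le C\Delta_k$.
- For $s\ge s_\infty$, we have $b=b'^2/2$.
- If $s<s_k$ and $k=1$, then $b\le C\Delta_1+b'^2/2$.
- If $s<s_k$ and $k\ge2$, Claim 2 places $s$ in the interval where $b'$ passes from $-\epsilon_{k-1}$ to $-\epsilon_k$. There $b''\ge1/(2\ell_{k-1})$, so $b\le C\Delta_k+\ell_{k-1}b'^2$.

With Claim 1, we conclude that $f\le C(g^2+\Gamma)$. Thus $g^2\ge c_1\min\{f,\mu_0f^{2\theta}\}$ for an absolute constant $c_1$. Take $\mu_0=L_0\mu/(c_1L)$, which is small when $C_0$ is large. The rescaled function then satisfies Assumption 2.

**Step 4: hardness.** Fix $j$ and condition on the first $j-1$ blocks. Let
$$Z=\{s>s_j+3\lambda_j,\ \|y-y_j\|\le2r_j\}.$$
To the left of block $j$, the function $f$ is now deterministic. On the slab of block $j$, it is a deterministic function plus the block. To the right and outside $Z$, it is deterministic because $W_i=E_i$ for all $i\ge j$. On $Z$,
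$$\sum_{i\ge j}\|\nabla(W_i-E_i)\|\le C\Delta_j/r_j+C\sum_{i>j}\sqrt{\Delta_i}\le C\epsilon_jR_j^{11/40}\le\epsilon_jR_j^{2/5}.$$
Moreover $\mathbb P(x\in Z)\le(4w_j/R_j)^{19}\le R_j^{-2.36}$ for each $x$.

Apply Lemma 5(2), regarding $\hat x_{t_j}$ as the $t_j$-th query. It gives $\mathbb P(\hat x_{t_j}\in Z)\le CR_j^{-1/600}$. Outside $Z$, either $b\ge\Delta_j/2$ or $W_j=E_j\ge\Delta_j$. Hence
$$\mathbb P\big(F(\hat x_{t_j})<\Delta_j/2\big)\le CR_j^{-1/600}.\tag{8}$$

By the definition of $t_j$,
$$t_j\ge\frac{c\,\sigma_0^2\Delta_j}{\epsilon_j^4}\ge\frac{cL\sigma^2}{\mu^2k_j^4}\,\Delta_j^{1-4\theta},\qquad\text{so}\qquad\Delta_j\ge c\,k_j^{-4/(4\theta-1)}\rho^*_{t_j}.$$
Part 1 follows from (8) and the Borel–Cantelli lemma. For part 2, also choose $\Delta_j$ in Step 1 so small that $\rho_{t_j}\le8^{-j}\rho^*_{t_j}$. For part 3, take $C_0$ so large that the right side of (8) is at most $\frac1{10}$. ∎

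**Remark.** By part 3 and the reverse Fatou lemma, every algorithm has a fixed PL function on $\mathbb R^{20}$ for which
$$\limsup_{t\to\infty}t\,\mathbb EF(\hat x_t)\ge cL\sigma^2/\mu^2 .$$
This matches the standard bound for SGD (Karimi et al., 2016; Khaled and Richtárik, 2020). On strongly convex functions, averaging achieves order $\sigma^2/(\mu t)$. Under the PL inequality alone, neither averaging nor any other method does.

### 4.2 Non-convex functions

**Theorem 9.** Let $L,\sigma>0$, and let $\rho_t>0$ be nonincreasing with $\sum\rho_t^2<\infty$. There is a random function $f$ on $\mathbb R^{20}$ satisfying Assumption 1 such that, for every algorithm using the Gaussian oracle,
$$\frac1{\rho_t}\min_{i\le t}\|\nabla f(x_i)\|^2\to\infty\qquad\text{almost surely.}$$

Together with Theorem 7(1), this is the integral test stated in the abstract. Averages and other reported points are also covered, since an algorithm can query them at the cost of doubling $t$.

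**Proof.** It suffices to prove that the lower limit is positive. Indeed, $t\rho_t^2\to0$, so we can choose increasing $n_k$ with $\sum_t\rho^2_{\max\{t,n_k\}}\le2^{-k}$. The sequence $(\sum_k\rho^2_{\max\{t,n_k\}})^{1/2}$ is nonincreasing and square summable, and its ratio to $\rho_t$ tends to infinity.

This time we place the blocks one after another in a plateau of constant slope.

**Step 1: scales.** Put $\epsilon_j=2^{-j}$ and $N_j=\#\{t:\rho_t>4^{-j-1}\}$. Then $\sum_j16^{-j}N_j\le C\sum_t\rho_t^2<\infty$. Let
$$\Delta_j=j^{-2}+\frac{16^{-j}N_j}{c_*\sigma_0^2},\qquad\ell_j=4^j\Delta_j=R_j^{23/20},\qquad w_j=R_j^{7/8},\qquad S_j=4^j\sigma_0^2 .$$
Then $\sum\Delta_j<\infty$ and $N_j\le c_*\ell_jS_j$. Write $a_j\approx a_j'$ if $a_j/a_j'=2^{o(j)}$. Since $\Delta_j\approx1$,
$$R_j\approx2^{40j/23},\qquad\epsilon_j\ell_j\approx2^j,\qquad\epsilon_jR_j\approx2^{17j/23},\qquad\epsilon_jw_j\approx2^{12j/23}.\tag{9}$$
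We use only indices $j\ge j_0$, where $j_0$ is large.

**Step 2: the function.** Let $\Psi(u)=\int_{-\infty}^u\psi$, $D(s)=2\Psi(s)$ and $s_0=2^{j_0}$. For $s\le2s_0$, let $W=D\,\psi(\|y\|/(\epsilon_{j_0}w_{j_0}))$. After $2s_0$, place block $j_0$, link $j_0+1$, block $j_0+1$, and so on.

- Block $j$ has size $R_j$ and is scaled by $\epsilon_j$. Its scaled rim is $D$, and it is centred on the incoming tube.
- Link $j$ has length $2^j/j^2$. On it, $W$ is $D$ times a tube whose width moves from $\epsilon_{j-1}w_{j-1}$ to $\epsilon_jw_j$. The centre moves from the previous exit by a vector $u_j$, uniform on the ball of radius $2^j/j^2$.

All blocks and all $u_j$ are independent. On link $j$ and block $j$ we have $D\approx2^j$ and $D'=2$, uniformly in $j_0\le j$. After scaling, (3) follows from
$$\max\{3\Delta_j,\,2\epsilon_jw_j\}\le D\le(\epsilon_jw_j)^2,$$
which holds by (9). The same estimates verify the hypotheses of Lemma 3 on the links.

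Let $b'=-\epsilon_j$ on block $j$ and $b'=-\epsilon_{j_0}$ for $s\le2s_0$, and let $b'$ be affine on the links. Put $b(s)=\int_s^\infty|b'|$. This is finite because $\sum(\Delta_j+j^{-2})<\infty$. Finally set
$$W_0=\Psi\big(\|y\|-4\Psi(s-s_0)\big),\qquad f=b+W_0+W.$$
The function $W_0$ is everywhere level. It is $C$-smooth because $\psi(u)\le\min\{1,\frac32u_+\}$. So $f$ is nonnegative and $L_0$-smooth.

**Step 3: gradients.** The functions $W_0$ and $W$ are aligned. For $s\le2s_0$, they are both radial about $0$. For $s\ge2s_0$, the set $\{W<D\}$ lies in
$$\{\|y\|\le\tfrac32(s-2s_0)+\tfrac14s\},$$
where $W_0=0$.

For $s\le s_0$ their sum is level, since $0\le\partial_sW\le2\psi(\|y\|)=2\|\nabla_yW_0\|$. For $s\ge s_0$, Lemmas 3 and 4 show that $W$ is level or $|b'|$-rising. Thus (1) gives $\|\nabla f\|\ge c|b'(s)|$ everywhere. Where $s\ge s_0$ and $W=D$, the function $W$ is 1-rising, so $\|\nabla f\|\ge c$.

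Let $Z_j$ be the part of $\{W<D\}$ to the right of block $j$. We have shown that $\|\nabla f\|\ge c\epsilon_j$ outside $Z_j$.

**Step 4: hardness.** Condition on everything before block $j$, and fix a point $x$.

- If $x$ lies over link $j+1$, the randomness of the exit $e_j$ and (9) give $\mathbb P(x\in Z_j)\le2^{-(95/23+o(1))j}$.
- If $x$ lies over block $i$ or link $i+1$ with $i>j$, the randomness of $u_i$ gives $\mathbb P(x\in Z_j)\le2^{-(114/23+o(1))i}$.

Both bounds are below $R_j^{-2.36}\approx2^{-94.4j/23}$. Also $1\le S_j\le R_j^{6/5}$.

By Lemma 5(1) and the Borel–Cantelli lemma, almost surely, for all large $j$, none of the first $N_j$ queries lies in $Z_j$. For large $t$, choose $j$ with $4^{-j-1}<\rho_t\le4^{-j}$. Then $t\le N_j$, so
$$\min_{i\le t}\|\nabla f(x_i)\|^2\ge c\,4^{-j}\ge c\rho_t.\qquad∎$$

**Corollary 10.** Let $\rho_t>0$, and consider all problems on $\mathbb R^{20}$ that satisfy Assumptions 1 and 3 with $p=4$. Some algorithm achieves $\min_{i\le t}\|\nabla f(x_i)\|^2=O(\rho_t)$ almost surely on all of them if and only if $\liminf\sqrt t\,\rho_t>0$.

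**Proof.** Sufficiency is Theorem 7(2). If the lower limit is zero, choose increasing $n_k$ with $n_k\rho_{n_k}^2\le2^{-k}$. Then apply Theorem 9 to the nonincreasing, square summable sequence $\sup\{\rho_{n_k}:n_k\ge t\}$. ∎

## 5 Conclusions

We have determined the optimal almost sure rates for gradient-dominated functions with $\theta>\frac12$ and for general smooth non-convex functions. For PL functions, we have determined the optimal asymptotic dependence of the expected error on the condition number. The lower bounds extend to every $d\ge20$ by adding a quadratic in noiseless extra coordinates.

Several questions remain open. We have not optimized the dimension or the constants. At $\theta=1$, Theorem 8 excludes every prescribed faster rate but gives no positive limiting constant. The function in Theorem 9 does not attain its infimum, so that theorem does not settle the rate for coercive functions in a fixed dimension.

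## Appendix A. Proof of Lemma 2

Put $\Lambda=T^{1-\delta}$. Cut $[T,2T)$ into consecutive pieces, ending a piece as soon as the sum of $\|h_t\|^2$ over it reaches $\Lambda$. The last piece may be incomplete. There are $O(T^\delta)$ pieces, and the sum over each is at most $\Lambda+K^2$. Membership of $t$ in the $k$-th piece is $\mathcal F_t$-measurable.

For a martingale $M$ with increments $d_t$, the Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11) gives
$$\mathbb E\max|M|^p\le C_p\Big(\mathbb E\big(\textstyle\sum\mathbb E_td_t^2\big)^{p/2}+\mathbb E\sum|d_t|^p\Big).$$
For $d_t=\langle h_t,\zeta_t\rangle$ restricted to one piece, the right side is $O(\Lambda^{p/2})$.

Fix $\eta\in(0,1)$. The probability that some initial partial sum of some piece exceeds $\eta\sqrt T$ in absolute value is $O(T^{-\delta(p/2-1)})$. This is summable over powers of two, so almost surely it happens only finitely often.

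When it does not happen, each complete piece contributes at most $\eta\sqrt T-\sqrt T<0$ to the sum in the lemma. The two end pieces contribute at most $4\eta\sqrt T$ together. Letting $\eta\to0$ along a sequence proves the lemma. ∎

## Appendix B. Proofs of Lemmas 3 and 4

In Appendices B and C, the constants $C$ do not depend on $R_*$. We take $R_*$ large enough to absorb them into any fixed positive power of $R$.

**Proof of Lemma 3.** For a room, direct differentiation gives
$$\Theta\le\nu,\qquad1\le\partial_\nu\Theta\le\tfrac52,\qquad|\partial_s\Theta|\le C,\qquad\|\nabla^2\Theta\|\le C/\nu.\tag{10}$$
The last bound holds because the terms of order $1/P$ vanish for $\nu\ge2P$.

For either profile, write $\chi=\psi(u)$. On $\{0<u<1\}$ we have
$$u\le\nu/r,\qquad1/r\le\partial_\nu u\le C/r,\qquad|\partial_su|\le C/r,\qquad\|\nabla^2u\|\le C/(r\nu).$$
Since $\psi'(u)\le6\nu/r$, the gradient of $\chi$ is continuous, including at $\nu=0$, and $\|\nabla^2\chi\|\le C/r^2$. The product rule shows that $E\chi$ is $C$-smooth.

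The stated inequalities follow from these bounds, from (2), and from $\psi'(u)\le r\|\nabla_y\chi\|$. The last assertion follows from $|\partial_s(E\chi)-E'\chi|\le C\|\nabla_y(E\chi)\|$. ∎

**Proof of Lemma 4.** We define blocks recursively for all $R\ge R_*^{7/8}$. Along with properties 1–3, we prove
$$\|\nabla W\|\le CG,\qquad G:=\max\{R^{2/5},\ \max D/w\}.\tag{11}$$

If $R<R_*$, the block is the straight tube $D\psi(\|y\|/w)$ with exit $0$. We call it *trivial*. Lemma 3 gives properties 1–3 and (11).

*Construction.* Let $R\ge R_*$. The children of the block have size $w$. Their length and width are $\ell_-=R^{161/160}$ and $w_-=R^{49/64}$. Put
$$E(s)=\ell+2s,\qquad M=\lfloor(\ell-3R)/(R+\ell_-)\rfloor .$$
Draw $a_1,\dots,a_{M+1}$ independently and uniformly from the ball of radius $R/2$, and set $e=a_{M+1}$. Let $\chi_2$ be the room of centre $0$, width $w$ and radius $R$ that opens on $[0,R]$.

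Divide $[0,\ell]$ into the consecutive phases

> opening, shift 1, child 1, …, shift $M$, child $M$, shift $M+1$, closing.

The opening and each shift have length $R$, and each child has length $\ell_-$. The closing takes the remaining length, which is at least $R$. Outside the children, set
$$W=\tilde E\chi_1+(D-\tilde E)\chi_2,\tag{12}$$
where $\chi_1$ is a tube, and $\tilde E=E$ except in the closing.

- *Opening.* The tube has centre $0$, and its width moves from $w$ to $w_-$.
- *Shift $i$.* The tube has width $w_-$. Its centre moves to $a_i$, starting from $0$ if $i=1$ and from $a_{i-1}+e_{i-1}$ otherwise.
- *Child $i$.* In (12), replace $E\chi_1$ by an independent block of size $w$ with rim $E$, centred at $a_i$. Denote its exit, relative to $a_i$, by $e_i$.
- *Closing.* Let $\tau$ move from 0 to 1. The tube has centre $e$ and width $r=w_-^{1-\tau}w^\tau$, and $\tilde E=E^{1-\tau}D^\tau$.

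The function $E$ is a valid rim for each child, because $3\ell_-\le\ell\le E\le3\ell\le w_-^2$ and $2\le\ell/w_-$. Adjacent phases agree to first order, since $\psi'(0)=\psi'(1)=0$ and the children satisfy property 3. For the same reason, $W$ satisfies property 3.

*Smoothness.* In the closing,
$$(\log\tilde E)'=(1-\tau)\frac2E+\tau\frac{D'}D+\tau'\log\frac DE .$$
Here $\tau'\ge0$, $D\ge E$ and $D'\ge2$. The weighted AM–GM inequality therefore gives $\tilde E'\ge2$.

By (3) and $w\log R\le R$, the first and second derivatives of $\log\tilde E$ and $\log r$ are $O(1/w)$ and $O(1/w^2)$, respectively. Geometric interpolation also preserves the bounds $\tilde E\le r^2$ and $\tilde E/r\le G$. Thus in every phase outside the children, the tube of width $r$ satisfies
$$\tilde E\le r^2,\qquad2\le\tilde E'\le C\tilde E/r\le CG,\qquad|\tilde E''|\le C .$$
Lemma 3 applies to both terms of (12). It gives property 1 and (11) in these phases.

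After the opening, the inner term equals $\tilde E$ for $\|y\|\ge R$, while $\chi_2=0$ for $\|y\|\le R$. Over a child, $W$ therefore coincides with the child on $\{\|y\|\le R\}$. Elsewhere it is given by (12) with $\chi_1=1$. So the constants do not grow in the recursion. The quantity $G$ of a child is at most
$$\max\{w^{2/5},\,3\ell/w_-\}\le R^{2/5},$$
which completes the proof of property 1 and (11).

*Property 2.* By induction it suffices to consider (12). We have $\chi_2\le\chi_1$. The two $y$-gradients point in the same direction during the opening, and afterwards at most one of them is nonzero. Hence
$$\big|\partial_sW-\tilde E'(\chi_1-\chi_2)-D'\chi_2\big|\le C\|\nabla_yW\| .$$
The main term $\tilde E'(\chi_1-\chi_2)+D'\chi_2$ lies between $2\chi_1$ and $\tilde E'\chi_1+D'\chi_2$. If $\chi_1\ge\frac78$, then $W$ is 1-rising.

Suppose $\chi_1<\frac78$. Lemma 3 gives $\tilde E'\chi_1\le C\tilde E\|\nabla_y\chi_1\|$. Also $\chi_2=0$, except possibly in the opening. There $D-E\ge\frac25D$, so (3) and Lemma 3 give $D'\chi_2\le C(D-E)\|\nabla_y\chi_2\|$. Thus $W$ is level. ∎

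## Appendix C. Proof of Lemma 5

We first record a standard change-of-measure estimate.

**Lemma 11.** Two experiments use the same hidden variables and the same algorithm for finitely many rounds. They answer round $t$ with laws $N(v_t,SI)$ and $N(v_t',SI)$, where both means are functions of the hidden variables, the seed and the earlier answers. Let $\Sigma=S^{-1}\sum_t\|v_t-v_t'\|^2$, and let $H=\mathbb E\min\{1,\Sigma\}$ in the first experiment. Then the two joint laws of the hidden variables, seed and answers are within total variation distance $2H^{1/3}$.

**Proof.** We may assume $H>0$. Put $\eta=H^{1/3}$. A third experiment uses $v_t'$ as long as the partial sum of $\Sigma$, including round $t$, is at most $\eta^2$. Afterwards it uses $v_t$.

The relative entropy between the first and third experiments is at most $\eta^2/2$. By Pinsker's inequality, their distance is at most $\eta/2$. The second and third laws agree on $\{\Sigma\le\eta^2\}$. Under the third law, the complement of this event has probability at most $H/\eta^2+\eta/2$. Adding the two distances gives $2\eta$. ∎

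Let $\pi(R)=R^{-1/200}$. Define $\kappa(R)=R_*^{-3}$ for $R<R_*$, and
$$\kappa(R)=(1-5\pi(w))\,\kappa(w)\qquad\text{for }R\ge R_* .$$
Sizes grow doubly exponentially along the recursion, so $c_*:=R_*^{-3}/2\le\kappa(R)\le1$. Put $Q=\kappa(R)\ell S$.

**Lemma 12.** Let $R\ge R_*$, $S\ge1$ and $\min\{S,G^2\}\le R^{6/5}$. Suppose that queries are answered with $N(0,SI)$ noise, with mean $\nabla W$ in the slab and mean zero outside it. For every algorithm, the joint law of $(x_t)_{t\le Q}$ and $e$ is within total variation distance $\pi(R)$ of a law under which $e$ is uniform and independent of the queries.

An algorithm can add a deterministic field to its answers. The lemma therefore also holds when such a field is present.

**Proof.** We use induction on the depth of the block. Write $\pi_-=\pi(w)=R^{-7/1600}$ and $Q_-=\kappa(w)\ell_-S$, and put $n=\lceil S/R\rceil$.

*A staged experiment.* To the right of the opening, let $\bar W$ be the empty room, given by (12) with $\chi_1=1$. It is deterministic. The difference $\|\nabla W-\nabla\bar W\|$ is at most $CR^{2/5}$ over shifts and children, and at most $CG$ in the closing.

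Let $Z_i$ be the set of points over shift $i+1$ within distance $w_-$ of its centre. The experiment proceeds through stages $i=1,\dots,M$.

- In stage $i$, the mean answer is $\nabla W$ up to the end of child $i$, and $\nabla\bar W$ in the rest of the slab.
- A stage $i<M$ ends with its $n$-th query in $Z_i$. That query is answered with the true mean.
- Stage $M$ never ends.

This experiment never uses $e=a_{M+1}$, so its queries are independent of $e$. By Lemma 11, it suffices to prove $H\le CR^{-1/40}$, where $\Sigma$ compares the staged and true means over the rounds $t\le Q$.

Everything before stage $i$ is determined by the seed, the past noise, the centres $a_1,\dots,a_i$ and the first $i-1$ children. Condition on these data. Let $\tilde x_1,\tilde x_2,\dots$ be the queries that would follow if stage $i$ never ended. They agree with the actual queries of that stage, including its last one. They are produced by an algorithm that queries only child $i$ and a known field. In particular, they are independent of $a_{i+1},\dots,a_{M+1}$.

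*Most stages are long.* Call a stage $i<M$ *fast* if it ends after fewer than $Q_-$ rounds. If the children are trivial, then $R<R_*^{8/7}$ and $Q_-\le S/R\le n$, so no stage is fast.

Otherwise the induction hypothesis applies to child $i$, since its value of $G^2$ is at most $R^{4/5}\le w^{6/5}$. At a given $s$, the centre of shift $i+1$ is
$$(1-\tau)(a_i+e_i)+\tau a_{i+1}$$
for a deterministic $\tau\in[0,1]$. One of the two coefficients is at least $\frac12$. So any fixed point belongs to $Z_i$ with probability at most $(4w_-/w)^{19}\le CR^{-133/64}$.

By induction and Markov's inequality, the conditional probability that stage $i$ is fast is at most
$$\pi_-+CQ_-R^{-133/64}/n\ \le\ \pi_-+CR^{161/160+1-133/64}\ \le\ 2\pi_- .$$
The number of fast stages is therefore dominated by a binomial variable with parameters $M-1$ and $2\pi_-$. We have $M\le R^{23/160}$ and
$$(M-1)\ell_-\ge(1-CR^{-1/160})\ell\ge(1-\pi_-)\ell .$$
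By Chebyshev's inequality, more than $4\pi_-(M-1)$ stages are fast with probability at most $1/(2\pi_-(M-1))\le R^{-1/10}$. Outside this event, the first $M-1$ stages together last at least
$$(1-4\pi_-)(M-1)Q_-\ge Q$$
rounds. Thus some round $t\le Q$ belongs to stage $M$ with probability at most $R^{-1/10}$.

*The discrepancy is small.* In a stage $i<M$, the staged and true means can differ in three ways.

1. *The query lies in $Z_i$.* There are at most $n-1\le S/R$ such discrepancies per stage. Their total contribution to $\Sigma$ is at most
$$CMR^{4/5-1}\le CR^{-9/160}.$$

2. *The query meets a later child or a later shift.* Then its $y$-component is within $2w$ of $(1-\tau)a_j+\tau a_{j+1}$, where $j>i$ and $\tau\in[0,1]$ are determined by its $s$-component. For each $\tilde x_t$, this has probability at most $C(w/R)^{19}=CR^{-19/8}$. We sum over the first $Q$ such queries of every stage. The expected contribution to $\Sigma$ is at most
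$$CMQR^{-19/8}R^{4/5}/S\le CR^{-1/4}.$$

3. *The query meets the closing tube.* Then its $y$-component is within $w$ of $e$, which is independent of the whole experiment. The contribution to $H$ is at most
$$CQR^{-19/8}\min\{1,G^2/S\}\le CR^{23/20+6/5-19/8}=CR^{-1/40}.$$

Adding these three bounds and the probability of reaching stage $M$ gives $H\le CR^{-1/40}$. Lemma 11 bounds the distance by $CR^{-1/120}\le\pi(R)$. ∎

**Proof of Lemma 5.** Consider the truncated experiment in which $v$ is replaced by $\bar v$ on $Z$. Lemma 12 applies to it in both cases, since $D\le5\ell$ implies $G=R^{2/5}$. Also $N\le Q$.

The other variables that determine $Z$ are independent of this experiment. Hence, up to total variation distance $\pi(R)$, the set $Z$ is independent of $x_1,\dots,x_N$.

1. The true and truncated experiments coincide until the first query in $Z$. The probability of such a query is at most
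$$\pi(R)+\ell SR^{-2.36}\le\pi(R)+R^{-1/100}.$$

2. In the truncated experiment, $\mathbb P(x_N\in Z)\le\pi(R)+R^{-2.36}$, and
$$H\le\pi(R)+NR^{-2.36}R^{4/5}/S\le2\pi(R).$$
By Lemma 11, in the true experiment $\mathbb P(x_N\in Z)\le C\pi(R)^{1/3}=CR^{-1/600}$. ∎
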